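# Outliers Are Not Missing Data: The Memory–Delay Tradeoff of Robust Subspace Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several robust subspace trackers, among them PETRELS-ADMM, locate the outliers in each frame and then handle them as missing entries. We determine how much memory is needed before outliers cost no more than missing entries. Consider an $r$-dimensional subspace of $\mathbb R^n$, where each entry of a frame is observed with probability $p$ and an observed entry is clean with probability $q$. If the outliers are flagged, about $r/(pq)$ frames and $nr$ bits suffice. For unflagged additive outliers in high dimension, we prove that the optimal delay of a tracker with $M$ bits is, up to logarithmic factors,
$$\frac r{pq}+\frac rp\Big(\frac{nr}{q^2M}\Big)^{2/3}.$$
If outliers may depend on the signal, as occlusions do, the exponent $2/3$ becomes $1$. With nearly linear memory, the three delays therefore scale as $q^{-1}$, $q^{-4/3}$ and $q^{-2}$. The lower bounds are unconditional, and they hold even after a small change of a known subspace. The matching tracker needs no initialization and no knowledge of the outlier distribution.

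**Index Terms**

Robust subspace tracking, missing data, outliers, memory–sample tradeoff, data processing inequality.

## I. Introduction

Subspace tracking is used in place of batch PCA because it does not store the data. A tracker keeps a state comparable in size to an $n\times r$ basis and updates it as frames arrive. Its delay is the number of frames it needs to acquire a new subspace.

Missing entries and outliers both lengthen this delay. Thanh, Dung, Trung and Abed-Meraim [1] reduce the second difficulty to the first. Their algorithm, PETRELS-ADMM, detects outliers from the current frame and the previous estimate, erases them, and calls a tracker for incomplete data. They emphasize that the detector keeps no past frames, and they report good performance under very heavy corruption. Their theorem concerns asymptotic stationarity and does not address the premise of this design: can a tracker with little memory do as well as one that is told where the outliers are?

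We answer this question for all trackers and all memory sizes from nearly linear upward.

### A. Related Works

PETRELS [2] tracks a subspace from incomplete data. GRASTA [3] resists outliers through an $\ell_1$ loss, whereas PETRELS-CFAR [4] and PETRELS-ADMM [1] remove them. The trackers in [5], [6] have recovery and delay guarantees, given an initial estimate and an $O(1/r)$ fraction of outliers per frame. Batch methods tolerate erasures together with errors [7], and even a majority of sign-symmetric outliers [8], but they store the whole matrix.

In regression with oblivious outliers, stochastic gradient descent on a robust loss has sample complexity proportional to $q^{-2}$ [9]. Diakonikolas et al. [10] show that efficient statistical query algorithms need this dependence, although $q^{-1}$ is statistically possible. Their obstruction concerns computation, not storage.

The closest memory bounds are those for the needle problem, in which one hidden symbol replaces a fraction $q$ of a uniform stream. Lovett and Zhang [11] and Braverman et al. [12] show that memory times sample size must be about $q^{-2}$. Garg et al. [13] treat other planted structures. In our problem the clean values do not repeat, and it takes $r+1$ of them in one row to produce a linear relation.

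Memory bounds for a single learning problem [14]–[16] rely on the learner's inability to store the covariates. Here all rows share their covariates, and the tracker has enough memory to solve any one row. The obstruction is the competition among the rows.

Our proof uses Raz's idea of truncating the posterior [14], the combination of data processing with a direct sum in [17], and a telescoping argument related to Montanari's pinning lemma [18]. Conditioning a batch on its exact projections also appears in [16]. We know of no earlier lower bound relating memory, delay and outlier density in subspace tracking.

### B. Contributions

- We prove a memory–delay lower bound for every tracker. Its main tool is a new data processing inequality for entries that depend on each other through an unknown vector (Lemma 4).
- We construct a tracker that meets the bound up to logarithmic factors. It resists outliers with Huber steps while its error is large, and treats them as missing once its error is small. Balancing the two phases gives the exponent $4/3$.

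**TABLE I:** Optimal delay with $M=mnr$ bits, up to logarithmic factors.

| Outliers | Delay | Delay with nearly linear memory | Memory needed for delay $r/(pq)$ |
|---|---|---|---|
| Flagged | $r/(pq)$ | $r/(pq)$ | $nr$ |
| Additive | $\frac rp\big(q^{-1}+(q^2m)^{-2/3}\big)$ | $r/(pq^{4/3})$ | $nr/\sqrt q$ |
| Signal-dependent | $\frac rp\big(q^{-1}+(q^2m)^{-1}\big)$ | $r/(pq^2)$ | $nr/q$ |

### C. Report Organization

Section II defines the problem and Section III describes the tracker. Section IV states the results, and Section V concludes. The Appendix contains the full proofs.

### D. Notations

We write $L=\log n$, $A=20\sqrt L$ and $\gamma=\mathcal N(0,\mathbf I_r/r)$. The $i$-th row of $\mathbf U$ is $\mathbf u_i^T$. Mutual information $I$, entropy $H$ and relative entropy $\mathrm{KL}$ are in nats. The letters $c,C$ denote positive absolute constants that may change between lines. The constants $C_1,C_2,C_*$ are chosen sufficiently large, in that order.

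## II. Problem Formulation

### A. Robust Subspace Tracking with Bounded Memory

The frames are
$$\mathbf x_t=\mathbf P_t\,[\mathbf U\mathbf w_t+\mathbf s_t],\qquad t=1,2,\dots \tag{1}$$
Here $\mathbf U\in\mathbb R^{n\times r}$ is unknown, $\mathbf P_t$ is an observed diagonal mask, $\mathbf s_t$ contains the outliers, and $[\cdot]$ rounds to the nearest multiple of $\tau$. This is the model of [1], with rounding error as the dense noise.

**Definition 1.** An *$M$-bit tracker* has a state in $\{0,1\}^M$. Each new state is an arbitrary measurable function of the time, the previous state, $(\mathbf P_t,\mathbf x_t)$ and a random seed. After $T$ frames, the state and the seed determine an orthogonal projector $\boldsymbol\Pi$ of rank $r$.

Fix $\epsilon\in[n^{-10},1/100]$. The tracker *succeeds* if the largest principal angle between the ranges of $\boldsymbol\Pi$ and $\mathbf U$ has sine at most $\epsilon$. The *optimal delay* is the least $T$ for which some $M$-bit tracker succeeds with probability at least $2/3$ on every admissible instance. The scalar parameters of the model are known.

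### B. Assumptions

**(A-1)** The $\mathbf w_t$ are i.i.d. $\mathcal N(0,\mathbf I_r)$. Independently of them and of the other entries, each entry is missing with probability $1-p$, clean ($s_t(i)=0$) with probability $pq$, and an outlier otherwise.

**(A-2)** Given the coefficients $\mathbf w_t$ and these labels, the outliers are independent, and $s_t(i)$ has an unknown density $f_i(\cdot\mid\mathbf w_t)\le n$. We call this general case *signal-dependent*. The outliers are *additive* if $f_i$ does not depend on $\mathbf w_t$. They are *flagged* if the tracker is told their locations. The three optimal delays are $T_{\rm dep}$, $T_{\rm add}$ and $T_{\rm flag}$.

**(A-3)** All rows satisfy $\|\mathbf u_i\|\le2$. For a given $\alpha\in(0,1/2]$ and every unit vector $\mathbf v$, at least $\alpha n$ rows satisfy $|\mathbf u_i^T\mathbf v|\ge1/n$.

**(A-4)** We have $r\ge C_*L$, $\;n\ge C_*r^2L/(\alpha pq^2)$ and $2^{-n}\le\tau\le n^{-C_*}$.

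### C. Discussion

Assumption (A-3) covers every $\mu$-incoherent subspace, with $\alpha=1/(2\mu r)$. Indeed, scale an orthonormal basis by $\sqrt{n/(\mu r)}$. Then $\|\mathbf u_i\|\le1$ and $\sum_i(\mathbf u_i^T\mathbf v)^2=n/(\mu r)$, while the terms below $n^{-2}$ contribute at most $1/n$.

The outliers may be asymmetric or heavy-tailed, and they may form almost all of the data.

Definition 1 measures the response to one change of subspace. A tracker that restarts every $T$ frames, while retaining its last output, follows a piecewise constant subspace with delay at most $2T$.

## III. Proposed Algorithm

Let $\beta\in[q,1]$ be a parameter, and set
$$T_1=\Big\lceil\frac{C_2rL}{pq}\Big\rceil,\qquad T_2=\Big\lceil\frac{C_2rL^2}{p\beta^2}\Big\rceil,\qquad n_1=\Big\lceil\frac{C_2r^2L}{\alpha pq}\Big\rceil .$$
Stored numbers are rounded to multiples of $\tau_0=n^{-C_1}$ and occupy $O(L)$ bits. Entries of magnitude above $n$ are never stored. Let $\mathcal G_a=\tau_0\mathbb Z\cap[-n^a,n^a]$. A quantity is *negligible* if it is at most $\tau_0n^{C}$, with $C$ independent of $C_1$.

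We use the *consensus* criterion of [19]: from a finite list of predictions, choose one that matches the most observed entries within a tolerance $2\eta$. Each use has its own negligible $\eta$, large enough to cover the errors accumulated before it.

### A. Stage 1: Recovering the Coefficients

Choose $n_1$ pilot rows at random. Store their entries for $T_1$ training frames and $T_1$ test frames.

1. For every guess $\mathbf W'\in\mathcal G_1^{r\times T_1}$ of the training coefficients, fit each pilot row to its training entries by consensus over $\mathcal G_1^r$. This gives a matrix $\hat{\mathbf U}(\mathbf W')$.
2. Among all products $\hat{\mathbf U}(\mathbf W')\mathbf W''$ with $\mathbf W',\mathbf W''\in\mathcal G_1^{r\times T_1}$, select $\hat{\mathbf U}\hat{\mathbf W}$ by consensus on the test entries.
3. Decode every later frame by consensus on its pilot entries, among the predictions $\hat{\mathbf U}\mathbf z$ with $\mathbf z\in\mathcal G_3^r$.
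4. Compute the second-moment matrix of the first $\lceil C_2r\rceil$ decoded vectors, and use it to whiten all later ones. Call the results $\hat{\mathbf z}_t$.

### B. Stage 2: Resisting Outliers

This stage is used only for additive outliers. Each row keeps an estimate $\hat{\mathbf v}$ and a radius $\rho$, initially $\mathbf 0$ and $3$. All rows run in parallel, in rounds of $T_2$ frames.

Let $h=A\rho$ and $\hat e_t=x_t(i)-\hat{\mathbf v}^T\hat{\mathbf z}_t$, and let $\psi_h$ clip to $[-h,h]$. Over its observed entries in a round, the row accumulates
$$\mathbf a=\frac1{pT_2}\sum_t\psi_h(\hat e_t)\hat{\mathbf z}_t,\qquad F=\frac1{pT_2}\sum_t\mathbf 1\{|\hat e_t|\le h\}.$$
If $F\ge\beta$, set $\hat{\mathbf v}\leftarrow\hat{\mathbf v}+\mathbf a/F$ and halve $\rho$. Otherwise *freeze* the row. A row is finished when $\rho\le\epsilon/n^2$.

### C. Stage 3: Removing Outliers

Process the unfinished rows in groups as large as the memory allows. For each group, read $T_1$ new frames and store their decoded coefficients. Store only the entries with $|\hat e_t|\le h$, treating the rest as missing. Then fit each row of the group by consensus over $\mathcal G_1^r$.

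For signal-dependent outliers, take $\beta=1$ and store all observed entries. For flagged outliers, take $\beta=q$ and store the clean entries.

The output is the column space of the matrix of row estimates.

## IV. Theoretical Analysis

**Theorem 1 (Memory–delay tradeoff).** *Assume (A-1)–(A-4), and let $M=mnr$ with $m\ge C_*L^2$. Define*
$$\Lambda_a=\frac rp\Big(\frac1q+\frac1{(q^2m)^a}\Big).$$
*Then*
$$\frac{cr}{pq}\le T_{\rm flag}\le\frac{CLr}{pq},\qquad \frac cL\Lambda_{2/3}\le T_{\rm add}\le CL^3\Lambda_{2/3},\qquad \frac cL\Lambda_1\le T_{\rm dep}\le CL^3\Lambda_1 .$$
*The tracker of Section III attains the upper bounds with probability at least $1-1/n$.*

The lower bounds hold for a stronger class of algorithms. Let $T_0=\lfloor r/(64pq)\rfloor$. An *assisted* tracker has free access to all past and present coefficients $\mathbf w_t$. It reads the frames in blocks of $T_0$, and must compress its state to $M$ bits only at the end of each block.

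**Theorem 2 (Converse after a small change).** *Assume (A-1) and (A-4), and let $m\ge1$. Let $\mathbf U=\mathbf U^\circ+\delta\mathbf G$, where $\mathbf U^\circ$ is any known matrix, $\delta\in[1/n,1]$, and $\mathbf G$ has i.i.d. rows with law $\gamma$. In each case below there is an outlier law satisfying (A-2) under which every assisted tracker with $mnr$ bits has*
$$\mathbb P\big(\|(\mathbf I-\boldsymbol\Pi)\mathbf U\|_F\le\delta\sqrt n/50\big)\le1/2. \tag{2}$$

1. *$T\le T_0$. The outliers are additive i.i.d. Gaussian, and may be flagged.*
2. *$T_0<T\le c\,\frac rp(Lq^2m)^{-2/3}$. The outliers are additive i.i.d. Gaussian.*
3. *$T_0<T\le c\,\frac rp(Lq^2m)^{-1}$. Each outlier replaces the entry by a uniform draw from an interval around the old prediction.*

The old subspace already has a residual of at most about $\delta\sqrt n$. Thus, before the stated time, no tracker can reliably improve on this level by a factor of $50$. In particular, the slow-change assumption of [1] does not remove the cost of outliers.

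The upper bounds rest on two lemmas. Their conclusions hold outside events of total probability $O(n^{-6})$.

**Lemma 1 (Stage 1).** *Stage 1 determines an invertible matrix $\mathbf H$ with $\|\mathbf H\mathbf H^T-\mathbf I\|\le1/20$ such that $\hat{\mathbf z}_t-\mathbf H\mathbf w_t$ is negligible in all later frames up to time $n^2$.*

Put $\mathbf z_t=\mathbf H\mathbf w_t$ and $\mathbf v_i=\mathbf H^{-T}\mathbf u_i$. Then $\mathbf v_i^T\mathbf z_t=\mathbf u_i^T\mathbf w_t$ and $\|\mathbf v_i\|\le3$.

**Lemma 2 (Stage 2).** *Throughout Stage 2, each row satisfies $\|\hat{\mathbf v}-\mathbf v_i\|\le\rho$. In Stage 3, a frozen row stores all its clean entries, and at most $4\beta pT_1$ entries in total.*

For the converse we isolate one row $\mathbf u$. In the next two lemmas $\tau\in[2^{-n},1]$, and we write $[x]_{\mathbf w}=[x+o(\mathbf w)]$ for a fixed function $o$ with $|o|\le\tau/2$. Let $\mathcal Y=\tau\mathbb Z\cap[-A,A]$ and $Q=|\mathcal Y|$, and let $\nu$ be the uniform law on $\mathcal Y$. Note that $Q\tau\le3A$ and $\log Q\le n$.

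An *active sample* $(\mathbf w,B,X,Y)$ of $\mathbf u$ is generated as follows.

- Draw $\mathbf w\sim\mathcal N(0,\mathbf I)$ and $B\sim\mathrm{Bernoulli}(\theta)$.
- Toss a fair coin. If it shows heads and $[\mathbf u^T\mathbf w]_{\mathbf w}\in\mathcal Y$, let $X$ be this value. Otherwise draw $X$ from $\nu$.
- If $B=1$, let $Y=X$. Otherwise draw $Y$ from $\nu$.

Different samples are independent given $\mathbf u$. We assume that
$$\mathrm{law}(\mathbf u)\le2e^r\gamma,\qquad\theta\le1/2,\qquad N\le n,\qquad\theta N\le r/16. \tag{3}$$

**Lemma 3 (The next clean value is unpredictable).** *There is $\Gamma=CA\ge2$ with the following property. Let $\mathcal H$ be a function of the triples $(\mathbf w_s,B_s,Y_s)$ of at most $2N$ active samples. For a further sample, let $g$ be the density of $X$ with respect to $\nu$, given $(\mathcal H,\mathbf w)$. Under (3), we have $g\ge1/2$ and*
$$\mathbb E\sum_y\nu(y)(g(y)-\Gamma)_+\le e^{-r/7},\qquad \mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid\mathcal H,\mathbf w)\,\|\,\nu\big)\le\Gamma\theta^2+ne^{-r/6}.$$

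**Lemma 4 (Data processing for one block).** *Let $\mathbf W=(\mathbf w_t)$ and $\mathbf Y=(Y_t)$ come from $N$ active samples satisfying (3). Let $Z$ be a randomized function of $(\mathbf W,\mathbf Y)$ with at most $n^2$ bits. Then*
$$I(\mathbf u;Z\mid\mathbf W)\le16\Gamma^2\theta\,\big(I(\mathbf Y;Z\mid\mathbf W,\mathbf u)+\theta N\big)+n^{-2}.$$

*Proof sketch.* Only samples with $B_t=1$ carry information about $\mathbf u$. A message can favor these samples only to the extent that the rest of the block predicts their values. We bound the total predictability by the information shared with a second copy of the block, which Lemma 3 controls. Hence only about a fraction $\theta$ of the memory spent on a row is useful.

## V. Conclusions

Outliers cost no more than missing entries, up to logarithmic factors, exactly when the tracker has about $nr/\sqrt q$ bits for additive outliers, or $nr/q$ bits for signal-dependent ones. Below these sizes, Theorem 1 gives the optimal delay. With $O(\log n)$-bit words, the converse applies to GRASTA with $m=O(L)$ and to PETRELS-ADMM with $m=O(rL)$.

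The separation is polynomial in $1/q$, so it concerns heavy corruption. Our tracker uses exhaustive search, and we make no claim about its running time. The evidence in [10] suggests that polynomial-time trackers face a further obstruction. Ranks below $C_*\log n$, dimensions smaller than (A-4) allows, and substantial dense noise remain open.

## VI. Appendix

Below, "with high probability" means with probability $1-O(n^{-10})$. The analysis of the tracker uses $O(n^4)$ such events. Standard concentration bounds can be found in [20]. Since $r\ge C_*L$, each $\|\mathbf w_t\|$ is at most $2\sqrt r$ with high probability.

### A. Technical Propositions

**Proposition 1.** *A Gaussian measure with covariance $\mathbf I/r$ on a $d$-dimensional affine space gives mass at most $(er\rho^2/d)^{d/2}$ to any ball of radius $\rho$.*

*Proof.* The density is at most $(r/2\pi)^{d/2}$, and the volume of the ball is at most $(2\pi e\rho^2/d)^{d/2}$. ∎

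**Proposition 2.** *Let $\mathbf a_1,\dots,\mathbf a_d\in\mathbb R^r$ be i.i.d. or sampled without replacement, with all norms at most $n$ with high probability. Suppose that $\mathbb P(|\mathbf a_j^T\mathbf v|\ge\xi)\ge\alpha'$ for all unit $\mathbf v$, where $\xi\ge1/n$ and $d\ge CrL/\alpha'$. Then, with high probability, every unit $\mathbf v$ satisfies $|\mathbf a_j^T\mathbf v|\ge\xi/2$ for at least $2\alpha'd/3$ indices $j$.*

*Proof.* Apply Chernoff's bound at each point of a $1/(2n^2)$-net of the sphere. Such a net exists with $e^{O(rL)}$ points. ∎

**Proposition 3 (Consensus).** *Let $\boldsymbol\ell\in\mathbb R^d$, with $d\le n^2$, be observed as in (A-1) and (A-2). Let $\mathcal N$ be a fixed list of candidates, and let $\eta\le1/(6n^3)$. Declare matches by any rule that accepts discrepancies of at most $\eta$ from the unrounded entry and rejects those above $3\eta$. Any outliers may be deleted beforehand.*

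*Say that a candidate errs at $j$ if it differs there from $\ell_j$ by more than $3\eta$. Suppose that some candidate is within $\eta$ of $\boldsymbol\ell$ outside $D$ coordinates. Then, with high probability, every consensus winner errs in at most $4D+10\lambda/(pq)$ coordinates, where $\lambda=\log|\mathcal N|+10L$.*

*Proof.* A sum $S$ of independent indicators satisfies $\mathbb Ee^{S}\le e^{2\mathbb ES}$ and $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$. The expected number of outliers within $3\eta$ of a fixed candidate is at most $6\eta nd\le1$. Hence, outside probability $3n^{-10}$:

- every candidate matches at most $\lambda+2$ outliers;
- the given candidate misses at most $2pqD+\lambda$ clean entries;
- every candidate with $D'$ errors misses at least $pqD'/2-\lambda$ clean entries.

A winner therefore satisfies $pqD'/2-\lambda\le2pqD+2\lambda+2$. ∎

We will use the following consequence, which we call *row decoding*. Suppose that $T_1$ i.i.d. centered Gaussian coefficients $\mathbf z_t$, with covariance within $1/20$ of $\mathbf I$, are known up to negligible error, and that $\|\mathbf v\|\le3$. Then consensus over $\mathcal G_1^r$ recovers $\mathbf v$ up to negligible error.

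Indeed, Proposition 3 with $D=0$ and $\lambda=O(rL)$ shows that the winner $\hat{\mathbf v}$ errs in fewer than $T_1/3$ frames. By Proposition 2, some other frame has $|\mathbf z_t^T(\hat{\mathbf v}-\mathbf v)|\ge\|\hat{\mathbf v}-\mathbf v\|/(2n)$. Thus $\|\hat{\mathbf v}-\mathbf v\|\le6n\eta$.

**Proposition 4.** *Let $d(a,b)=a\log(a/b)-a+b$. If $b,b'>0$, $k\ge1$ and $0\le a\le kb$, then*
$$d(a,b')\le2(a-b)^2/b+4k\,d(b,b').$$

*Proof.* Put $x=a/b-1$ and $y=\log(b/b')$. Then $d(a,b')=d(a,b)+d(b,b')+bxy$. We have $d(a,b)\le bx^2$ and
$$d(b,b')=b(y-1+e^{-y})\ge\tfrac b3\min\{y^2,|y|\}.$$
If $|y|\le1$, use $|xy|\le(x^2+y^2)/2$. Otherwise use $|xy|\le k|y|$. In both cases $b|xy|\le bx^2/2+3k\,d(b,b')$. ∎

### B. Proof of Lemma 1

By Proposition 2, every unit $\mathbf v$ satisfies $|\mathbf u_i^T\mathbf v|\ge1/(2n)$ on at least $\alpha n_1/2$ pilot rows.

When $\mathbf W'$ is the rounded training coefficient matrix, row decoding recovers all pilot rows. So one of the candidates in step 2 has negligible error on the whole test block. Condition on the training data and on the test coefficients $\mathbf W$. The list is then fixed and has $e^{O(rT_1L)}$ members. By Proposition 3, the winner $\hat{\mathbf U}\hat{\mathbf W}$ errs in $O(rT_1L/(pq))$ entries.

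Form $\lfloor T_1/(2r)\rfloor$ disjoint groups of $2r$ consecutive test frames. With high probability, the coefficient matrix of every group has smallest singular value at least $1$. Some group $J$ contains only $O(r^2L/(pq))\le\alpha n_1/100$ errors. Call a pilot row *good* if it has no error in $J$.

Let $\mathbf H_0=\hat{\mathbf W}_J\mathbf W_J^\dagger$. Then $\|\mathbf H_0\|\le n^2$, and $\mathbf H_0^T\hat{\mathbf u}_i-\mathbf u_i$ is negligible for every good row. Hence, for every unit $\mathbf v$,
$$|\hat{\mathbf u}_i^T\mathbf H_0\mathbf v|\ge1/(4n)\quad\text{on at least }\alpha n_1/3\text{ good rows.} \tag{4}$$
In particular, $\mathbf H_0$ is invertible and $\|\mathbf H_0^{-1}\|\le n^3$.

In a later frame, rounding $\mathbf H_0\mathbf w_t$ gives a candidate that is accurate on all good rows. By Proposition 3 with $D=\alpha n_1/100$, the winner $\mathbf z$ errs on at most $\alpha n_1/25+O(rL/(pq))<\alpha n_1/3$ rows. Apply (4) in the direction of $\mathbf H_0^{-1}\mathbf z-\mathbf w_t$, and choose among its rows one where the winner does not err. It follows that $\mathbf z-\mathbf H_0\mathbf w_t$ is negligible.

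Finally, the second-moment matrix of $\lceil C_2r\rceil$ standard Gaussian vectors is within $1/100$ of $\mathbf I$ with high probability. Since $\|\mathbf H_0^{\pm1}\|\le n^3$, negligible errors remain negligible under whitening. The product $\mathbf H$ of the whitening matrix and $\mathbf H_0$ therefore has the stated properties. ∎

### C. Proof of Lemma 2

Condition on the past at the start of a round, and suppose that $\boldsymbol\Delta=\mathbf v_i-\hat{\mathbf v}$ has norm at most $\rho$. The exact residual of an observed entry is $e=\boldsymbol\Delta^T\mathbf z+s$. Here $\mathbf z\sim\mathcal N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma=\mathbf H\mathbf H^T$, and $s$ is independent of $\mathbf z$.

With high probability, a clean entry has $|e|\le h/2$. By the density bound, with high probability an outlier's residual is not within negligible distance of $\pm h$. Thus the computed and exact indicators agree, and the computed $\mathbf a$ has negligible error.

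Let $b=\mathbb P(|e|\le h)$. Gaussian integration by parts gives $\mathbb E[\psi_h(e)\mathbf z]=b\boldsymbol\Sigma\boldsymbol\Delta$. Including the observation indicator, each coordinate of a summand of $\mathbf a$ has $k$-th absolute moment at most $p\,k!\,(Ch)^k$. Bernstein's inequality gives, with high probability,
$$\|\mathbf a-b\boldsymbol\Sigma\boldsymbol\Delta\|\le Ch\sqrt{\frac{rL}{pT_2}}\le\frac{\beta\rho}{10},\qquad|F-b|\le\frac\beta{20}.$$

If $F\ge\beta$, then
$$\|\mathbf a/F-\boldsymbol\Delta\|\le\rho/10+(1.05^2-1)\rho<\rho/4 .$$
The invariant therefore survives the rounding and the halving of $\rho$.

If $F<\beta$, then $b\le2\beta$. The number of entries stored in Stage 3 is then binomial with mean at most $2\beta pT_1$, and Chernoff's bound applies. The clean entries are among them because they satisfy $|e|\le h/2$. ∎

### D. Proof of Lemma 3

The fair coin gives $g\ge1/2$. The two quantities to be bounded are convex in $g$, so we may enlarge $\mathcal H$. Let it contain all $\mathbf w_s$ and $B_s$, all coins and uniform draws of these samples, and the exact values $\mathbf u^T\mathbf w_s$ for which $B_s=1$.

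Under the prior $\gamma$, the posterior would be a Gaussian measure $\gamma'$ with covariance $\mathbf I/r$ on an affine space. The codimension of this space is at most $\sum_sB_s$, which has mean at most $r/8$. It exceeds $r/2$ with probability at most $(e/4)^{r/2}$.

Write the actual prior as $f\gamma$ with $f\le2e^r$. The actual posterior is $f\gamma'/\gamma'(f)$. The law of $\mathcal H$ has density $\gamma'(f)$ relative to its law under $\gamma$, so $\mathbb P(\gamma'(f)\le2e^{-r})\le2e^{-r}$. Outside an event of probability $e^{-r/6}$, the posterior is therefore at most $e^{2r}\gamma'$, on a space of dimension at least $r/2$. Fix such an $\mathcal H$.

Draw $\mathbf u^0,\dots,\mathbf u^k$ independently from the posterior, where $k\le r/4$. Let $D_j$ be the distance from $\mathbf u^j$ to the affine span of its predecessors. The directions orthogonal to this span have dimension at least $r/4$. Proposition 1 gives
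$$\mathbb P(D_j\le\rho\mid\mathbf u^0,\dots,\mathbf u^{j-1})\le(4e^8\rho)^{r/4}.$$
Hence the conditional mean of $1/D_j$ is at most $C_0=8e^8$.

Let $\omega(y)$ be the posterior probability that $[\mathbf u^T\mathbf w]_{\mathbf w}=y$. If all $k+1$ draws give the same rounded value, then $|(\mathbf u^j-\mathbf u^0)^T\mathbf w|\le\tau$ for all $j$. By Gram–Schmidt, this has probability at most $\prod_j\tau/D_j$ over $\mathbf w$. Thus
$$\mathbb E_{\mathbf w}\sum_y\omega(y)^{k+1}\le(C_0\tau)^k. \tag{5}$$

On $\mathcal Y$, the density $g$ equals $Q\omega/2$ plus a constant in $[1/2,1]$. Put $\Gamma=3eC_0A$ and $k=\lfloor r/4\rfloor$. Then
$$\sum_y\nu(y)(g(y)-\Gamma)_+\le\sum_y\omega(y)\mathbf 1\{Q\omega(y)>\Gamma\}\le(Q/\Gamma)^k\sum_y\omega(y)^{k+1}.$$
By (5), the right side has mean at most $e^{-k}$.

The density of $Y$ is $1+\theta(g-1)$. Bounding relative entropy by $\chi^2$ gives at most $\theta^2Q\sum_y\omega(y)^2$. By (5) with $k=1$, this has mean at most $\Gamma\theta^2$.

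On the exceptional event, the two quantities are at most $1$ and $\log Q\le n$, respectively. ∎

### E. Proof of Lemma 4

Let $S_t=(B_t,Y_t)$, $V_t=(\mathbf W,S_{<t})$ and $I_t^j=I(Y_t;Z\mid V_t,B_t=j)$ for $j=0,1$.

*Step 1: only samples with $B_t=1$ are informative.* The chain rule gives
$$I(S_t;Z\mid V_t)=I(B_t;Z\mid V_t)+(1-\theta)I_t^0+\theta I_t^1 .$$
The bit $B_t$ is independent of $(\mathbf u,V_t)$, and so is $Y_t$ when $B_t=0$. Conditioning on $\mathbf u$ can therefore only increase the first two terms. Moreover,
$$I(\mathbf u;Z\mid\mathbf W)=I(\mathbf S;Z\mid\mathbf W)-I(\mathbf S;Z\mid\mathbf W,\mathbf u),$$
and the last term equals $I(\mathbf Y;Z\mid\mathbf W,\mathbf u)$. Summing over $t$, we obtain
$$I(\mathbf u;Z\mid\mathbf W)\le\theta\sum_tI_t^1,\qquad\sum_tI_t^0\le2I(\mathbf Y;Z\mid\mathbf W,\mathbf u). \tag{6}$$

*Step 2: comparison of $I_t^1$ with $I_t^0$.* Fix $V_t$ and write $R=Y_{>t}$. Let $g(y)$ be the density of $X_t$ given $(V_t,R)$, and let $\kappa(z\mid y,R)$ be the law of $Z$ given $V_t$, $Y_t=y$ and $R$. Neither $\kappa$ nor the law of $R$ depends on $B_t$. Define
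$$g_1=\min\{g,\Gamma\},\quad\bar g=\mathbb E_Rg,\quad\bar g_1=\mathbb E_Rg_1,\quad p_0(y,z)=\mathbb E_R\kappa,\quad\pi_0(z)=\sum_y\nu(y)p_0(y,z).$$
Then $I_t^0=\mathbb E\sum_{y,z}\nu(y)\,d(p_0,\pi_0)$.

Under $B_t=1$, introduce a bit $E$ that equals $1$ with probability $g_1(Y_t)/g(Y_t)$, using fresh randomness. Lemma 3 gives $\mathbb P(E=0)\le e^{-r/7}$. On $E=1$, the pair $(Y_t,Z)$ has mass function $\nu(y)a(y,z)$, where $a=\mathbb E_R[g_1\kappa]$ and $\sum_za=\bar g_1$. Reveal $E$, and use $\pi_0$ as a reference law for $Z$ on $E=1$. This gives
$$I_t^1\le H(E)+n^2\,\mathbb P(E=0)+\mathbb E\sum_{y,z}\nu(y)\,d(a,\bar g_1\pi_0).$$
The first two terms total at most $n^{-4}$, since $r\ge C_*L$.

Put $b=\bar g_1p_0$. Since $1/2\le g_1\le\Gamma$, we have $a\le2\Gamma b$. Proposition 4 yields
$$d(a,\bar g_1\pi_0)\le2(a-b)^2/b+8\Gamma^2d(p_0,\pi_0).$$
This also holds when $p_0=0$, with the convention $0/0=0$.

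By Cauchy–Schwarz, $(a-b)^2\le p_0\,\mathbb E_R[(g_1-\bar g_1)^2\kappa]$. Therefore
$$\sum_z\frac{(a-b)^2}b\le2\,\mathrm{Var}_R(g_1)\le2\,\mathbb E_R\big(g_1-\min\{\bar g,\Gamma\}\big)^2\le8\Gamma\,\mathbb E_R\big(\sqrt g-\sqrt{\bar g}\big)^2 .$$
The sum $\sum_y\nu(y)(\sqrt g-\sqrt{\bar g})^2$ is at most $\mathrm{KL}(g\nu\,\|\,\bar g\nu)$. We conclude that
$$I_t^1\le8\Gamma^2I_t^0+16\Gamma\,I(X_t;Y_{>t}\mid V_t)+n^{-4}. \tag{7}$$

*Step 3: total predictability.* Let $(\mathbf W',\mathbf Y')$ come from $N$ further active samples of the same $\mathbf u$. The samples are i.i.d. given $\mathbf u$, so those after time $t$ can be replaced by the first $N-t$ new ones. Conditioning on unused coefficient vectors changes nothing, and including the rest of $\mathbf Y'$ can only increase the information. Hence
$$\theta I(X_t;Y_{>t}\mid V_t)\le\theta I(X_t;\mathbf Y'\mid V_t,\mathbf W')=I(S_t;\mathbf Y'\mid V_t,\mathbf W').$$
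The right side sums over $t$ to $I(\mathbf S;\mathbf Y'\mid\mathbf W,\mathbf W')$. Expanding this quantity over the entries of $\mathbf Y'$ and applying Lemma 3 gives
$$\theta\sum_tI(X_t;Y_{>t}\mid V_t)\le\sum_s\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y'_s\mid\mathbf W,\mathbf W',\mathbf S,Y'_{<s})\,\|\,\nu\big)\le N(\Gamma\theta^2+ne^{-r/6}).$$
Combining this with (6) and (7) proves the lemma. ∎

### F. Proof of Theorem 2

Fix the tracker's seed.

*Step 1: reduction to rows.* We will show that
$$\frac1n\sum_i\mathbb P\big(\|\hat{\mathbf u}_i-\mathbf u_i\|\le\delta/10\big)\le\frac14 \tag{8}$$
whenever $\hat{\mathbf u}_i$ is computed from the final state, the coefficients and the other rows of $\mathbf U$.

To deduce (2), take $\hat{\mathbf u}_i=\sum_{j\ne i}\Pi_{ij}\mathbf u_j+\Pi_{ii}\mathbf u_i^\circ$. Then $\mathbf u_i-\hat{\mathbf u}_i$ is the $i$-th row of $(\mathbf I-\boldsymbol\Pi)\mathbf U$ plus $\Pi_{ii}\delta\mathbf g_i$. On the event in (2), at most $0.16n$ of these residual rows have norm above $\delta/20$. At most $40r\le0.04n$ indices have $\Pi_{ii}>1/40$. With probability $1-o(1)$, all $\|\mathbf g_i\|\le2$. So if (2) failed, the left side of (8) would be at least $0.4-o(1)$.

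Subtract the rounded old prediction from each entry and divide by $\delta$. Writing $\mathbf u_i$ for $\mathbf g_i$ and $\tau$ for $\tau/\delta$, we may assume that $\delta=1$ and $\mathbf u_i\sim\gamma$. Rounding now has the form $[\cdot]_{\mathbf w}$, with a known offset in each row.

*Step 2: case 1.* Let the outlier variance tend to infinity. The data then approach, in total variation, a model in which the corrupted entries are independent of the signal. By Markov's inequality, a row has more than $r/2$ clean entries with probability at most $1/32$. Otherwise, even given their locations and exact values, its posterior is Gaussian in dimension at least $r/2$. Proposition 1 gives (8).

*Step 3: the stream in cases 2 and 3.* Put $\beta=(Lq^2m)^{1/3}$ in case 2 and $\beta=1$ in case 3. Let $\theta=2q/\beta$. For small $c$, the assumed ranges of $T$ imply that $\beta\le1/60$ in case 2 and $q\le1/4$ in case 3. In both cases they imply $\theta\le1/2$, $M\le n^2$ and $T\le n$. By at most doubling $T$, we may assume that $T=KT_0$ for an integer $K$.

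The real numbers that round into $\mathcal Y$ form an interval $\mathcal I$ with $[-A/2,A/2]\subset\mathcal I\subset[-2A,2A]$. With probability $1-o(1)$, all signal values $\xi=\mathbf u_i^T\mathbf w_t$ satisfy $|\xi|\le A/2$.

In case 3, an outlier replaces the entry by a uniform point of $\mathcal I$.

In case 2, the outliers have the centered Gaussian density $\phi$ with standard deviation $\sigma=A/(20\beta)\ge3A$. For $|\xi|\le A/2$, define $\tilde f_\xi$ by
$$(1-q)\phi(\cdot-\xi)=(\beta-q)\,\mathrm{Unif}(\mathcal I)+(1-\beta)\tilde f_\xi .$$
On $\mathcal I$, the left side is at least $1/(10\sigma)=2\beta/A$, which is at least twice the uniform term. Thus $\tilde f_\xi$ is a density and $(1-\beta)\tilde f_0\ge(1-q)\phi/2$. The uniform term cancels in $\tilde f_\xi-\tilde f_0$, so
$$\chi^2(\tilde f_\xi\,\|\,\tilde f_0)\le3\big(e^{\xi^2/\sigma^2}-1\big)\le C\beta^2. \tag{9}$$
Set $\tilde f_\xi=\tilde f_0$ when $|\xi|>A/2$.

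Up to $o(1)$ in total variation, the stream can now be generated as follows. Each entry is independently

- missing, with probability $1-p$;
- *active*, with probability $p\beta$, and then equal to the value $Y$ of an active sample;
- *passive*, with probability $p(1-\beta)$, and then a rounded draw from $\tilde f_\xi$.

Since $p\beta T_0\ge r/128$, with probability $1-o(1)$ every row has at most $2p\beta T_0$ active entries per block and at most $2pT$ passive entries overall. Fix such a labeling. The number $N$ of active entries of a row in a block then satisfies $\theta N\le r/16$.

*Step 4: a stopped record for each row.* Fix $i$. At step $0$, reveal the other rows of $\mathbf U$, the passive entries of row $i$, and all $\mathbf w_t$ for which $(i,t)$ is not active. At step $k\ge1$, reveal the remaining coefficients of block $k$ and the state $Z_k$ at its end.

After each step, let $\mathcal E_k$ be the set on which the posterior density of $\mathbf u_i$ relative to $\gamma$ exceeds $e^r$. Reveal the bit $\mathbf 1\{\mathbf u_i\in\mathcal E_k\}$. Stop if this bit is $1$, or if $\mathcal E_k$ had posterior mass above $1/2$. As long as the record has not stopped, the posterior is at most $2e^r\gamma$.

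Let $J_i$ be the mutual information between $\mathbf u_i$ and the final record. If a revealed bit is $1$, the final posterior has relative entropy at least $r$ from $\gamma$. This event therefore has probability at most $J_i/r$. Stopping for the second reason has at most twice that probability.

If the record never stops, it determines $\hat{\mathbf u}_i$. Proposition 1 then gives
$$\mathbb P\big(\|\hat{\mathbf u}_i-\mathbf u_i\|\le1/10\big)\le3J_i/r+2(e^3/100)^{r/2}. \tag{10}$$

*Step 5: the rows share the memory.* We bound $J_i$ by the chain rule. By (9), step $0$ contributes at most $C\beta^2pT$ in case 2, and it contributes nothing in case 3. The stopping bits, padded with zeros, contain at most one $1$. Together they contribute at most $\log(K+2)$.

Condition on a record that has not stopped before block $k$. The active entries of row $i$ in this block are fresh active samples satisfying (3). The state $Z_k$ is a randomized function of their coefficients and values, because the other rows can be simulated from the revealed quantities. Lemma 4 therefore applies.

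Let $\mathcal C_k$ consist of $\mathbf U$, all coefficients through block $k$, and $Z_1,\dots,Z_{k-1}$. Let $\mathcal D_{ik}$ be all the data of row $i$ in block $k$. Given $\mathcal C_k$, the variables $\mathcal D_{1k},\dots,\mathcal D_{nk}$ are independent. They are also independent of future coefficients and of the entries in other blocks. The stopping bits are functions of $\mathbf u_i$ and the rest of the record. Consequently, the term $I(\mathbf Y;Z\mid\mathbf W,\mathbf u)$ of Lemma 4, integrated over the records that have not stopped, is at most
$$I(\text{active part of }\mathcal D_{ik};Z_k\mid\mathcal C_k,\text{ passive part of }\mathcal D_{ik})\le I(\mathcal D_{ik};Z_k\mid\mathcal C_k).$$
Conditional independence of the rows gives
$$\sum_iI(\mathcal D_{ik};Z_k\mid\mathcal C_k)\le H(Z_k)\le M.$$

Averaged over the rows, each block thus contributes at most $16\Gamma^2\theta(mr+r/16)+n^{-2}$. Using $K\le128pqT/r$ and $\Gamma^2=O(L)$, we find
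$$\frac1n\sum_iJ_i\le CpT\Big(\beta^2+\frac{Lq^2m}\beta\Big)+2L,$$
where the term $\beta^2$ is absent in case 3. For small $c$, the right side is at most $r/20$ in both cases. Now (10) gives (8), with room for the $o(1)$ errors of Step 3. ∎

### G. Proof of Theorem 1

*Lower bounds.* Apply Theorem 2 with $\mathbf U^\circ=\mathbf 0$ and $\delta=1$. By Proposition 2 with $\xi=2/n$ and $\alpha'=3/4$, the Gaussian matrix $\mathbf U$ satisfies (A-3) with probability $1-o(1)$. For such a matrix, success implies
$$\|(\mathbf I-\boldsymbol\Pi)\mathbf U\|_F\le\epsilon\|\mathbf U\|_F\le\sqrt n/50 .$$
A success probability of $2/3$ on every admissible instance would therefore contradict (2). Case 1 gives the term $r/(pq)$ in all three models. Cases 2 and 3 give the other terms.

*Correctness of the tracker.* By Lemmas 1 and 2 and row decoding, every $\mathbf v_i$ is estimated within $\epsilon/n^2$. The matrix $\mathbf U\mathbf H^{-1}$ has the same range as $\mathbf U$, and by (A-3) its smallest singular value is at least $1/(2n)$. The sine of the largest principal angle is therefore at most $2n^{3/2}\epsilon/n^2\le\epsilon$.

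*Memory.* Stage 1 stores $O(pn_1T_1L)$ bits, which is $O(nrL^2)$ by (A-4). The row estimates, the accumulators and the coefficients of one batch take $O(nrL)$ bits. At least $M/2$ bits remain for Stage 3, in which one row needs $O(\beta pT_1L)=O(\beta rL^2/q)\le M/2$ bits. So $O(1+\beta L^2/(qm))$ groups suffice. The tracker aborts if a buffer overflows, which is one of the failure events already counted.

*Delay.* Stage 2 has $O(L)$ rounds. The total number of frames is
$$O\Big(\frac{rL}{pq}+\frac{rL^3}{p\beta^2}+\frac{\beta rL^3}{pq^2m}\Big)\le n^2,$$
and the middle term is present only for additive outliers. Take $\beta=\min\{1,(q^2m)^{1/3}\}$ for additive outliers, $\beta=1$ for signal-dependent outliers, and $\beta=q$ for flagged outliers. These choices give the three upper bounds. ∎
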